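# Federated $Q$-Learning with Versioned References: Log-Free Minimax Regret and the Price of Adaptive Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free federated reinforcement learning in tabular episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, where $M$ agents take $T$ steps each on average. FedQ-Advantage (Zheng, Zhang and Xue, 2025) and its successor match the regret lower bound $\Omega(\sqrt{H^2SAMT})$ only up to logarithmic factors. These factors were recently removed for a single model-based agent with i.i.d. initial states. We remove them for model-free federated learning.

For oblivious initial states and large $T$, our algorithm FedQ-Minimax has expected regret $O(\sqrt{H^2SAMT})$. When tuned to confidence $1-\delta$, its regret is $O(\sqrt{H^2SAMT\log(1/\delta)})$. Both rates are optimal up to universal constants. The algorithm also has polynomially smaller burn-in and communication cost than FedQ-Advantage. For adaptively chosen initial states, our bound on expected regret grows by a factor $\sqrt{\log S}$. We prove that every algorithm then loses a factor $\sqrt{\log S/\log\log S}$.

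## 1 Introduction

In federated reinforcement learning (FRL), several agents explore copies of one unknown environment, and a server combines summaries of their experience. The aim is to learn as fast as a single learner holding all the data, while exchanging little information. Model-free methods suit this aim because they store and transmit value estimates instead of transition tables. Appendix B reviews the wider literature.

### 1.1 Federated $Q$-learning: known results and remaining gaps

The lower bounds of Jin et al. (2018) and Domingues et al. (2021) give regret $\Omega(\sqrt{H^2SAMT})$ for time-inhomogeneous MDPs. Zheng et al. (2024) obtained $\tilde O(\sqrt{H^3SAMT})$ with logarithmic communication, where $\tilde O$ suppresses logarithms. Zheng et al. (2025) federated the reference-advantage decomposition of Zhang et al. (2020). Their FedQ-Advantage attains
$$\tilde O\big(\sqrt{H^2SAMT}+M\,\mathrm{poly}(HSA)\big).$$
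Zhang et al. (2025) then reduced the burn-in, meaning the value of $T$ beyond which the first term dominates, to $\tilde O(MH^{10}SA)$.

These algorithms keep every estimate optimistic with high probability. Their guarantees therefore exceed the lower bound by a factor of at least $\sqrt{\log T}$.

Zamir et al. (2026) closed this gap in expectation for one agent. Their MORE-UCBVI has expected regret $O(\sqrt{H^2SAT}+H^3S^2A\log^2T)$. It stores an empirical transition kernel, replans after every episode, and assumes i.i.d. initial states. FedQ-Advantage needs none of these and lets an adversary choose the initial states. We therefore ask:

> *Can model-free federated $Q$-learning with logarithmic communication attain the minimax regret up to a constant, and does the answer depend on how initial states are chosen?*

### 1.2 Summary of contributions

- **Algorithmic design.** FedQ-Minimax has three main components.

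  (1) *Versioned references.* The reference function is never settled. Each state keeps a short list of its past reference values, and each state-action-step triple works with a frozen version.

  (2) *Partial optimism.* The bonus for the reference mean is too small to guarantee optimism. A quadratic correction of the advantage term keeps the resulting underestimates under control.

  (3) *Capped stages with pooled triggers.* Stage lengths stop growing at a fixed size, and a stage ends when the agents have jointly collected enough visits.

- **Performance guarantees.** To our knowledge, Theorem 4.1 gives the first log-free minimax regret for a model-free algorithm, even when $M=1$, and the first for a federated algorithm with logarithmic communication. Its dependence on the confidence level is optimal. Theorem 4.2 lowers the communication bound of FedQ-Advantage by a factor of at least $HS\log H$. Theorem 4.3 shows that $\sqrt{H^2SAMT}$ is not attainable when initial states are adaptive.

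- **Technical novelty.** (1) We compare the stale estimates of $Q$-learning with one noise variable per triple that does not depend on the algorithm. A single moment bound then gives the expected, high-probability and adaptive guarantees. (2) For the lower bound, we build an adversary that withdraws good actions at a rate that cancels the learner's evidence about them, using only $S$ initial states.

**Table 1.** Leading regret terms, burn-in and communication.

| Type | Algorithm | Leading regret | Burn-in | Communicated scalars |
|---|---|---|---|---|
| Model-based | Fed-UCBVI (Labbi et al., 2024) | $\tilde O(\sqrt{H^2SAMT})$ | – | logarithmic in $T$ |
| | MORE-UCBVI, $M=1$ (Zamir et al., 2026) | $O(\sqrt{H^2SAT})$ | $\tilde O(H^4S^3A)$ | not federated |
| Model-free | FedQ-Advantage (Zheng et al., 2025) | $\tilde O(\sqrt{H^2SAMT})$ | $\tilde O(MH^{12}S^3A^2)$ | $O(f_MMH^3S^2A\log H\log T)$ |
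| | FedQ-EarlySettled-LowCost (Zhang et al., 2025) | $\tilde O(\sqrt{H^2SAMT})$ | $\tilde O(MH^{10}SA)$ | logarithmic in $T$ |
| | **This work**, oblivious | $O(\sqrt{H^2SAMT})$ | $\tilde O(H^6SA/M+MH^2SA)$ | $O(MH^2SA\log T)$ |
| | **This work**, adaptive | $O(\sqrt{H^2SAMT\log S})$ | same | same |

Here $f_M=M$ under forced synchronization and $f_M=1$ otherwise. The two earlier model-free burn-ins are as reported by Zhang et al. (2025).

Section 2 defines the problem, Section 3 describes the algorithm, and Section 4 states the results. The proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The letters $C,c$ denote positive universal constants that may change between lines.

**Tabular episodic MDP.** A triple $x=(s,a,h)$ consists of a state, an action and a step $h\in[H]$. It has a known deterministic reward $r_x\in[0,1]$ and an unknown next-state distribution $\mathbb P_x$. For a function $f$ on states, $\mathbb P_xf$ and $\mathbb V_x(f)$ are its mean and variance under $\mathbb P_x$.

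**Value functions.** The expected reward of a policy $\pi$ from state $s$ at step $h$ is $V_h^\pi(s)$. The optimal values satisfy
$$Q^\star(x)=r_x+\mathbb P_xV^\star_{h+1},\qquad V_h^\star(s)=\max_aQ^\star(s,a,h),\qquad V^\star_{H+1}=0 .$$
Fix a deterministic optimal policy $\pi^\star$ and put $\sigma_x^2=\mathbb V_x(V^\star_{h+1})$.

### 2.2 The federated RL framework

We use the framework of Zheng et al. (2025). The $M$ agents interact with independent copies of the MDP, at arbitrary speeds, and messages to and from the server are instantaneous. Together the agents play a known number $U=MT/H$ of episodes, numbered by starting time. If episode $u$ starts at $s_1^u$ and uses policy $\pi^u$, then
$$\mathrm{Regret}(T)=\sum_{u=1}^U\big(V_1^\star-V_1^{\pi^u}\big)(s_1^u).$$
The communication cost is the total number of scalars sent. We distinguish two ways of choosing initial states.

- **Oblivious.** Each agent's number of episodes and initial states are chosen before learning, possibly at random, independently of the transitions. This includes i.i.d. initial states.
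- **Adaptive.** An adversary who knows the MDP chooses each initial state after seeing the past.

## 3 Algorithm design

### 3.1 Basic structure: rounds, stages, epochs and versions

Learning proceeds in *rounds*. Within a round, all agents use the same policy and tables. The visits to each triple are divided into *stages*, which close at the ends of rounds. Consecutive stages of a triple are grouped into *epochs*.

The server keeps estimates $Q(x)$ and $V_h(s)$ and a reference $R_h(s)$. Whenever $R_h(s)$ is reset, its new value is appended to a list, together with the round index. A round index therefore identifies an entire past reference function. For $x=(s,a,h)$, let $R_{x,\ell}$ be the function $R_{h+1}$ in force in the first round of epoch $\ell$ of $x$.

### 3.2 Algorithm details

The inputs are an integer $q\ge2$, which sets the confidence level, and a number $\gamma\ge2$, which trades memory against burn-in. Set
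$$\lambda=\sqrt{\frac{qSA}{MT}},\quad \eta=\frac1{40H},\quad \theta=\frac{1}{10^5\gamma H^2},\quad \bar n=\Big\lceil\frac U{SA}\Big\rceil,\quad \iota=q+3\log(3SAMT),$$
$$b(\sigma,w)=6\min\Big\{\sigma\sqrt{\frac\iota w},\ \sqrt{\frac\sigma\lambda}\Big(\frac qw\Big)^{3/4}\Big\},\qquad \psi(y)=y-5\theta y^2 .$$
Initially $Q=V_h=R_h=H$ for $h\le H$, and every triple is in stage 1 of epoch 1. We keep $V_{H+1}=R_{H+1}=0$. The policy is greedy in $Q$, with a fixed tie-breaking rule. Let $N(x)$ count the visits to $x$ in closed stages, and define the quota
$$c(x)=1+\big\lfloor \eta\min\{N(x),\bar n\}/M\big\rfloor .$$

**Step 1. Local exploration.** Suppose an agent visits $x=(s,a,h)$ during epoch $\ell$ of $x$ and moves to $s'$. It adds the numbers
$$1,\qquad R_{x,\ell}(s'),\qquad R_{x,\ell}(s')^2,\qquad \psi\big(R_{x,\ell-1}(s')-V_{h+1}(s')\big)$$
to four local sums for the current stage. The last is omitted if $\ell=1$. If this visit brings the agent's count in the stage to a multiple of $c(x)$, the agent sends a *signal* for $x$ when the episode ends.

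**Step 2. End of the round.** As soon as some triple has received $M$ signals in its current stage, the server stops new episodes. Running episodes are completed. The stage of every triple with at least $M$ signals then closes. The agents upload and clear their sums for these triples only, and Steps 3–5 apply only to these triples.

**Step 3. Update of $Q$.** Let $n$ be the size of the closed stage and $\Psi$ the total of its fourth sums. Add $n$ to $N(x)$. If the stage lies in epoch $\ell\ge2$, compute the *candidate* $\widetilde Q$ and update:
$$\widetilde Q=r_x+\Upsilon_{x,\ell-1}-\frac{\Psi}{n}+\frac{34\iota}{\theta n},\qquad Q(x)\leftarrow\min\{Q(x),\widetilde Q_+\}. \tag{1}$$
The number $\Upsilon_{x,\ell-1}$ was stored by Step 4 when the previous epoch closed.

**Step 4. Epoch renewal.** Epoch $\ell$ closes if $N(x)$ is now at least twice its value at the start of that epoch. In particular, epoch 1 is a single stage. Let $w_\ell$ be the number of visits in the closed epoch. Let $\hat\mu_{x,\ell}$ and $\hat\sigma^2_{x,\ell}$ be the empirical mean and variance of $R_{x,\ell}(s')$ over those visits, both normalized by $w_\ell$. Store
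$$\Upsilon_{x,\ell}=\hat\mu_{x,\ell}+b(\hat\sigma_{x,\ell},w_\ell).$$

**Step 5. Update of values and references.** Recompute $V_h(s)=\max_aQ(s,a,h)$ and $\pi_h(s)$. Reset $R_h(s)\leftarrow V_h(s)$ if $\sum_aN(s,a,h)$ is at least $\gamma$ times its value at the previous reset, taken to be $0$ initially. Broadcast $\pi_h(s)$, $V_h(s)$ and any new version. For the triple $(s,\pi_h(s),h)$, also broadcast its quota and the round indices of its two references.

### 3.3 Intuition behind the design

**A bonus that can be summed without logarithms.** Put $t=\lambda^2\sigma^2w/q$. The second branch of $b$ equals $6\sqrt q\,t^{-1/4}$ standard errors. Underestimates are unlikely when $t\ll1$ and cheap when $t\gg1$, so their costs decay geometrically away from $t=1$. Letting optimism fail in this way is the idea of MOSS (Audibert and Bubeck, 2009), which Zamir et al. (2026) extended to MDPs.

**Frozen references add no bias.** In (1), the same reference is added and subtracted. An outdated reference only increases the variance, which costs a second-order term. The quadratic part of $\psi$ pays for the observable part of this variance.

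**Capped stages limit the cost of stale data.** Stale values cost roughly the stage length times the later fall of $V$. Without optimism, $V$ can fall below $V^\star$ by an amount correlated with the visit counts. The cap $\bar n$ replaces those random counts by a fixed weight.

## 4 Performance guarantees

**Theorem 4.1 (Regret of FedQ-Minimax).** *Let $\kappa=1$ for oblivious initial states and $\kappa=S^{1/q}$ for adaptive ones. For every MDP and all $M$ and $T$, the bound*
$$\mathrm{Regret}(T)\le C\Big(\kappa\sqrt{qH^2SAMT}+\gamma H^4SA\iota^4+MH^2SA\Big)$$
*holds in expectation. It also holds with probability at least $1-2e^{-q}$.*

Take $\gamma=2$ and $T\ge H^6SA\iota^8/M+MH^2SA$, so that the first term dominates. For $\delta\le1/2$ we obtain:

| Initial states | $q$ | Guarantee |
|---|---|---|
| Oblivious | $2$ | $O(\sqrt{H^2SAMT})$ in expectation |
| Oblivious | $\lceil\log(2/\delta)\rceil$ | $O(\sqrt{H^2SAMT\log(1/\delta)})$ with probability $1-\delta$ |
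| Adaptive | $\lceil\log(4S)\rceil$ | $O(\sqrt{H^2SAMT\log(2S)})$ in expectation |
| Adaptive | $\lceil\log(2S/\delta)\rceil$ | $O(\sqrt{H^2SAMT\log(S/\delta)})$ with probability $1-\delta$ |

The last row is the setting of the main theorem of Zheng et al. (2025). Their bound contains $\sqrt{H^2SAMT\log(SAMT/\delta)}$, whereas our logarithm involves only $S$ and $\delta$.

**Theorem 4.2 (Communication and memory).** *On every run, the number of rounds satisfies*
$$K\le 1+H^2SA\Big(42+80\log\Big(1+\frac T{HSA}\Big)\Big),$$
*and the communication cost, including all signals, is $O\big(MH^2SA\log(2+T/(HSA))\big)$. The server stores $O(HSA+HS\log_\gamma U)$ scalars and each agent stores $O(HS(1+\log_\gamma U))$.*

The choice $\gamma=\max\{2,U^{1/4}\}$ gives memory $O(HSA)$ with the same leading regret. The additive term is then $\tilde O(T^{1/4})$ as a function of $T$.

**Theorem 4.3 (Lower bounds).** *There are universal constants $c>0$ and $S_0$ such that the following holds for $S\ge S_0$, $A\ge2$, $H\ge3\log_2S$, and any algorithm, even one with unlimited memory and communication.*

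*(a) If $\delta\le1/8$ and $MT\ge H^2SA\log(1/\delta)$, there is an MDP with a fixed initial state on which*
$$\Pr\Big(\mathrm{Regret}(T)\ge c\sqrt{H^2SAMT\log(1/\delta)}\Big)>\delta .$$

*(b) If $MT\ge4H^2SA\log S$, there are an MDP and an adaptive adversary for which*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\sqrt{H^2SAMT\,\frac{\log S}{\log\log S}} .$$

Part (a) combines known arguments. It shows that both oblivious rates are tight, and that the adaptive high-probability rate is tight for $\delta\le1/S$. Part (b) is new. It shows that log-free regret requires a restriction on the adversary.

## 5 Conclusion

Model-free federated $Q$-learning attains the minimax regret up to a constant, with logarithmic communication, when initial states are oblivious. Adaptive initial states are strictly harder, and for them our bounds on expected regret differ by a factor $\sqrt{\log\log S}$. Our constants are large, and we make no empirical claim. The additive term is linear in $SA$, but it improves on the model-based term of Zamir et al. (2026) only when $S\ge H$, up to logarithms.

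---

**Organization of the appendix.** Appendix A lists notation and Appendix B discusses related work. Appendix C collects the tools. Appendices D, E and F prove Theorems 4.1, 4.2 and 4.3.

## A Notation table

A superscript $u$ marks a quantity in force during episode $u$. The triple $x=(s,a,h)$ is suppressed in stage and epoch counts.

| Symbol | Meaning |
|---|---|
| $s_h^u,\ x_h^u$ | state and triple visited at step $h$ of episode $u$ |
| $n_i,\ \nu_i$ | number of visits in stage $i$, and in stages $1,\dots,i$ |
| $w_\ell,\ N_\ell$ | number of visits in epoch $\ell$, and in epochs $1,\dots,\ell$ |
| $N_x$ | total number of visits to $x$ |
| $\hat{\mathbb P}_{x,\ell}$ | empirical next-state distribution in epoch $\ell$ (analysis only) |
| $\langle\cdot\rangle$ | average over the episodes that visit $x$ in a given stage |
| $J$ | total number of closed stages |

## B Related works

**Single-agent episodic MDPs.** Near-minimax regret was obtained with a model by Azar et al. (2017), and without burn-in by Zhang et al. (2024). Model-free counterparts are due to Zhang et al. (2020) and Li et al. (2021). Lee and Oh (2025) allow bounded underestimation. Zamir et al. (2026) split regret into under- and over-optimism and propagate the shortfall with a factor $1+O(1/H)$ per step. Our proof has the same outline, but must also control stale values and outdated references.

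**Variance reduction.** Stages and the reference-advantage decomposition come from Zhang et al. (2020), and their federated form from Zheng et al. (2025). Zhou et al. (2023) update the reference several times. Our version lists are the fat-node method of Driscoll et al. (1989), and $\psi$ is in the spirit of Catoni (2012).

**Communication.** Our signals are a standard device in distributed counting; see Cormode et al. (2008). Fed-UCBVI uses $O(HSA\log T+MHSA\log\log T)$ synchronizations, each with $H$ sequential exchanges. Qiao et al. (2022) and Zhang et al. (2022) need a number of policy updates that is doubly logarithmic in $T$. These three methods are model-based and have logarithmic factors in their regret bounds.

**Lower bounds.** Theorem 4.3 uses the tree of Domingues et al. (2021). Part (a) follows the bandit argument in Chapter 17 of Lattimore and Szepesvári (2020). Part (b) embeds a sleeping bandit (Kleinberg et al., 2010) whose available sets are encoded by initial states.

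## C Basic facts and concentration inequalities

**Lemma C.1.** *The following hold on every run.*

*(a) The tables $Q,V,R$ lie in $[0,H]$, never increase, and satisfy $V\le R$. Hence $R_{x,\ell}\le R^u_{h+1}$ for visits in epoch $\ell-1$, and $R_{x,\ell}\ge V^u_{h+1}$ for visits in epoch $\ell$ or later.*

*(b) At each $(s,h)$, only the greedy action can have a nonempty open stage.*

*(c) Every stage satisfies $n_i\le2M+2\eta\min\{\nu_{i-1},\bar n\}$. A closed stage satisfies $n_i\ge\max\{M,\eta\min\{\nu_{i-1},\bar n\}\}$. Consequently $n_{i+1}\le5n_i$ and $n_1+n_2\le5M$.*

*(d) A closed epoch satisfies $M\le w_\ell\le N_\ell\le2w_\ell$ and $N_{\ell+1}\le5N_\ell$. Each stage of epoch $\ell+1$ has at most $3w_\ell$ visits. Say that a visit is* charged to $\ell$ *if the stage preceding its own lies in epoch $\ell+1$. At most $6N_\ell$ visits are charged to $\ell$.*

*(e) For every $h$,*
$$\sum_u(R_h^u-V_h^\star)_+(s_h^u)\le2MHS+4\gamma\sum_u(V_h^u-V^\star_h)_+(s_h^u).$$

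*(f) Under any policy and from any $(s,h)$, the expected sum of $\sigma_x^2$ over the rest of the episode is at most $H^2$.*

*Proof.* (a) This follows from (1) and Step 5.

(b) The greedy action at $(s,h)$ changes only when its own stage closes.

(c) A closed stage has at least $M$ signals, so $n_i\ge Mc(x)$. While there are fewer than $M$ signals, completed episodes contain at most $(M-1)c(x)+M(c(x)-1)$ visits of the stage. From the $M$-th signal on, at most $M$ episodes finish, including the one that sent it. Thus $n_i\le2Mc(x)$. The definition of $c(x)$ gives both bounds, and then
$$n_{i+1}\le2M+2\eta\min\{\nu_{i-1},\bar n\}+2\eta n_i\le5n_i .$$
Also $n_1\le2M$ and $n_2\le2.1M$.

(d) The first chain follows from (c) and the doubling rule. A stage of epoch $\ell+1$ begins with count below $2N_\ell$. Its size is therefore at most $2M+4\eta N_\ell\le3w_\ell$, and it ends with count at most $4.1N_\ell$. The next stage ends with count at most $6.4N_\ell$. So visits charged to $\ell$ have indices in $(N_\ell,6.4N_\ell]$.

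(e) Fix $s$. Let $z_1<z_2<\cdots$ be the values of $\sum_aN(s,a,h)$ at the resets of $R_h(s)$, and let $z_0=0$. By (b), these are the actual numbers of visits to $(s,h)$ at those times. At most $2M$ visits precede the first reset, and each contributes at most $H$.

By (c) and $z_i\ge M$, version $i\ge1$ is in force for at most
$$(\gamma-1)z_i+2M+2\eta\gamma z_i\le2\gamma z_i\le4\gamma(z_i-z_{i-1})$$
visits. Its value is at most $V_h^u(s)$ for each of the $z_i-z_{i-1}$ visits preceding its creation. Sum over $i$ and $s$.

(f) Since $0\le\mathbb P_xV^\star_{h+1}\le V^\star_h(s)\le H$,
$$\sigma_x^2\le\big[\mathbb P_x(V^\star_{h+1})^2-V_h^\star(s)^2\big]+2H\big[V^\star_h(s)-\mathbb P_xV^\star_{h+1}\big].$$
Both brackets telescope in expectation. The total is $2HV^\star_h(s)-V^\star_h(s)^2\le H^2$. ∎

**Lemma C.2 (Standard inequalities).** *Let $(X_i)$ be adapted, with conditional expectations $\mathbb E_{i-1}$, and let $y>0$. Each of the following statements holds with probability at least $1-2e^{-y}$.*

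*(i) If $|X_i|\le H$, then for all $n$,*
$$\Big|\sum_{i\le n}(X_i-\mathbb E_{i-1}X_i)\Big|\le\theta\sum_{i\le n}\mathbb E_{i-1}X_i^2+y/\theta .$$

*(ii) If $X_i\in[0,B]$ and $n$ is fixed, each of $\sum_{i\le n}X_i$ and $\sum_{i\le n}\mathbb E_{i-1}X_i$ is at most twice the other plus $2By$.*

*(iii) If $X_1,\dots,X_n\in[0,H]$ are i.i.d. with variance $\sigma^2$, then*
$$\max_{m\le n}\Big|\sum_{i\le m}(X_i-\mathbb EX_i)\Big|\le\sigma\sqrt{2ny}+Hy .$$

*(iv) In the setting of (iii), if $y\ge1$, the empirical standard deviation satisfies $|\hat\sigma-\sigma|\le3H\sqrt{y/n}$.*

*Proof.* For (i) and (ii), apply Ville's inequality to exponential supermartingales. Part (i) uses $2\theta H\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$. Part (ii) uses $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. Part (iii) is Bernstein's maximal inequality (Freedman, 1975).

For (iv) with $n\ge2$, Theorem 10 of Maurer and Pontil (2009) places the square root of the unbiased sample variance within $H\sqrt{2y/(n-1)}$ of $\sigma$, with the stated probability. Normalizing by $n$ changes it by at most $H/\sqrt n$. The case $n=1$ is trivial. ∎

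**Sample stacks.** The tables and initial state of an episode depend only on earlier-started episodes and external randomness. We may therefore generate the episodes one after another. For each $x$, draw independent samples $Y_{x,1},Y_{x,2},\ldots\sim\mathbb P_x$ in advance, and let the $i$-th visit to $x$ move to $Y_{x,i}$.

For $j\ge0$ define
$$Z_{x,j}=\max_{m\le2^j}\Big|\sum_{i\le m}\big(V^\star_{h+1}(Y_{x,i})-\mathbb P_xV^\star_{h+1}\big)\Big|,\qquad g_{x,j}=\frac1{\sqrt q}\min\Big\{\sqrt\iota,\ \frac{(Z_{x,j}-H\iota)_+}{\sigma_x\sqrt{2^{j+1}}}\Big\},$$
with $g_{x,j}=0$ if $\sigma_x=0$. For a closed epoch put
$$j(\ell)=\lceil\log_2N_\ell\rceil,\qquad \zeta_{x,\ell}=6\sigma_xg_{x,j(\ell)}\sqrt{q/w_\ell},\qquad b_{x,\ell}=b(\sigma_x,w_\ell).$$
Distinct closed epochs have distinct $j(\ell)$, and $w_\ell\le2^{j(\ell)}\le4w_\ell$.

**Surpluses.** With $x=(s,\pi^u_h(s),h)$, define
$$e_h^u(s)=\big(V_h^u(s)-r_x-\mathbb P_xV^u_{h+1}\big)_+,\qquad W_h^u(s)=e_h^u(s)+\mathbb P_xW^u_{h+1},\qquad \Sigma=\sum_{u,h}e_h^u(s_h^u),$$
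where $W^u_{H+1}=0$. Backward induction gives
$$(V_h^u-V_h^\star)_+\le(V_h^u-V_h^{\pi^u})_+\le W_h^u. \tag{2}$$

**Lemma C.3.** *There is an event $\mathcal E$ of probability at least $1-e^{-q}/(HU)$ on which the following hold.*

*For every closed epoch, with $f=R_{x,\ell}-V^\star_{h+1}$,*
$$|(\hat{\mathbb P}_{x,\ell}-\mathbb P_x)f|\le\theta\mathbb P_xf^2+\frac{\iota}{\theta w_\ell},\qquad |(\hat{\mathbb P}_{x,\ell}-\mathbb P_x)V^\star_{h+1}|\le\zeta_{x,\ell}+\frac{2H\iota}{w_\ell}, \tag{3}$$
$$\Big|\hat\sigma_{x,\ell}-\sqrt{\mathbb V_x(R_{x,\ell})}\Big|\le3H\sqrt{\iota/w_\ell}. \tag{4}$$
*For every closed stage of size $n$ in an epoch $\ell+1\ge2$, with $F^u=R_{x,\ell}-V^u_{h+1}$,*
$$\big|\Psi/n-\langle\mathbb P_x\psi(F^u)\rangle\big|\le\theta\langle\mathbb P_x(F^u)^2\rangle+\frac{\iota}{\theta n}. \tag{5}$$
*For every $h$,*
$$\sum_uW_h^u(s_h^u)\le2\Sigma+2H^2\iota, \tag{6}$$
$$\sum_u\mathbb P_{x_h^u}(R^u_{h+1}-V^\star_{h+1})_+\le2\sum_u(R^u_{h+1}-V^\star_{h+1})_+(s^u_{h+1})+2H\iota. \tag{7}$$
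*Finally,*
$$\sum_xN_x\sigma_x^2\le2H^2U+2H^3\iota. \tag{8}$$

*Proof.* Use Lemma C.2 with $y=\iota$. When epoch $\ell$ opens, $R_{x,\ell}$ is determined and the unused entries of the stack of $x$ are conditionally i.i.d. Part (i) gives the first bound in (3). Part (iv), with a union bound over the epoch length, gives (4).

Part (iii) gives $Z_{x,j}\le\sigma_xg_{x,j}\sqrt{2^{j+1}q}+H\iota$ for all $j\le\lceil\log_2U\rceil$. The second deviation in (3) is at most $2Z_{x,j(\ell)}/w_\ell$, and $2\sqrt8\le6$.

For (5), apply (i) to $\psi(F^u(s^u_{h+1}))$ times the indicator that episode $u$ visits $x$ in the given stage. This indicator is known before the transition, and $0\le\psi(F^u)\le F^u\le H$.

Part (ii) gives the rest. For (6), $W_h^u(s_h^u)$ is the conditional mean of $\sum_{h'\ge h}e^u_{h'}(s^u_{h'})\in[0,H^2]$ given the history up to $s_h^u$. For (7), the summands lie in $[0,H]$. For (8), use the episode sums $\sum_h\sigma^2_{x_h^u}\in[0,H^3]$ and Lemma C.1(f).

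There are at most $HSA(3U+U^2)+2H+1$ applications. The failure probability is thus at most $14HSAU^2e^{-\iota}\le e^{-q}/(HU)$. ∎

## D Proof of Theorem 4.1

Put
$$\mathcal B=\sqrt{qH^2SAMT}=\lambda H^2U=\frac{qHSA}{\lambda},\qquad \mathcal L=\gamma H^4SA\iota^4+MH^2SA .$$
If $U\le qHSA$, the regret is at most $HU\le\mathcal B$. We therefore assume $U>qHSA$, which gives $\lambda\le1/H$ and $\bar n\le2U/(SA)$.

Let $\omega(t)=\min\{t,1/t\}^{1/4}$, with $\omega(0)=0$. We summarize the noise at $x$ by
$$\xi_x=\sum_{j\ge0}\omega\big(\lambda^2\sigma_x^22^j/q\big)\,(1+g_{x,j}^4).$$
This variable depends only on the stack of $x$.

**Lemma D.1.** *We have $\|\xi_x\|_q\le65$ and $\xi_x\le26\iota^2/q^2$. Moreover, over closed epochs,*
$$\zeta_{x,\ell}-b_{x,\ell}\le9\lambda\sigma_x^2\xi_x,\qquad \sum_\ell w_\ell(\zeta_{x,\ell}+b_{x,\ell})\le12\lambda\sigma_x^2N_x+\frac{17q}{\lambda}\xi_x. \tag{9}$$

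*Proof.* Everything vanishes if $\sigma_x=0$, so let $\sigma_x>0$. The weights in $\xi_x$ sum to at most $2/(1-2^{-1/4})\le13$.

Lemma C.2(iii) gives $\Pr(qg_{x,j}^2>y)\le2e^{-y}$ for $y<\iota$, and this probability is zero for $y\ge\iota$. Hence $\mathbb E(qg_{x,j}^2)^{2q}\le2(2q)!\le(2q)^{2q}$, that is, $\|g_{x,j}^4\|_q\le4$. Minkowski's inequality gives the first claim. The second follows from $g_{x,j}^2\le\iota/q$ and $\iota\ge q$.

Now let $t=\lambda^2\sigma_x^2w_\ell/q$ and $g=g_{x,j(\ell)}$. Then $\zeta_{x,\ell}=6\lambda\sigma_x^2t^{-1/2}g$. The first branch of $b_{x,\ell}$ is at least $\zeta_{x,\ell}$, and the second equals $6\lambda\sigma_x^2t^{-3/4}$. Therefore
$$\zeta_{x,\ell}-b_{x,\ell}\le6\lambda\sigma_x^2\,t^{-1/2}(g-t^{-1/4})_+\le6\lambda\sigma_x^2\,\omega(t)(1+g^4).$$
The last step uses $(g-t^{-1/4})_+\le g^4t^{3/4}$ when $t\le1$, and $g\le1+g^4$ when $t\ge1$. Similarly,
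$$w_\ell(\zeta_{x,\ell}+b_{x,\ell})\le\frac{6q}\lambda\big(t^{1/2}g+t^{1/4}\big)\le\frac{12q}{\lambda}\big(t+\omega(t)(1+g^4)\big).$$
Here we use $t^{1/2}g+t^{1/4}\le t^{1/4}(2+g^4)$ when $t\le1$, and Young's inequality $t^{1/2}g\le t+g^4/t$ when $t\ge1$.

Finally, $\omega(t)\le\sqrt2\,\omega(\lambda^2\sigma_x^22^{j(\ell)}/q)$, the indices $j(\ell)$ are distinct, and $\sum_\ell w_\ell\le N_x$. This proves (9). ∎

The next lemma compares an update with these quantities.

**Lemma D.2.** *On $\mathcal E$, consider a closed stage of size $n$ in epoch $\ell+1\ge2$. With $f$ and $F^u$ as in Lemma C.3, the error $\varepsilon=\widetilde Q-r_x-\langle\mathbb P_xV^u_{h+1}\rangle$ satisfies*
$$\varepsilon\ge b_{x,\ell}-\zeta_{x,\ell}-2\theta\mathbb P_xf^2+4\theta\langle\mathbb P_x(F^u)^2\rangle, \tag{10}$$
$$\varepsilon\le b_{x,\ell}+\zeta_{x,\ell}+2\theta\mathbb P_xf^2+6\theta\langle\mathbb P_x(F^u)^2\rangle+\frac{68\iota}{\theta n}. \tag{11}$$

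*Proof.* Write $w=w_\ell$. The map $\sigma\mapsto b(\sigma,w)$ is concave, nondecreasing, zero at zero, and at most $6\sigma\sqrt{\iota/w}$. It is therefore $6\sqrt{\iota/w}$-Lipschitz. By (4) and the triangle inequality for standard deviations,
$$|\hat\sigma_{x,\ell}-\sigma_x|\le3H\sqrt{\iota/w}+\sqrt{\mathbb P_xf^2}.$$
The AM–GM inequality then gives
$$|b(\hat\sigma_{x,\ell},w)-b_{x,\ell}|\le\frac{18H\iota}w+\theta\mathbb P_xf^2+\frac{9\iota}{\theta w}.$$
Add the two bounds in (3), and use $20H\le1/\theta$ and $n\le3w$:
$$|\Upsilon_{x,\ell}-\mathbb P_xR_{x,\ell}-b_{x,\ell}|\le\zeta_{x,\ell}+2\theta\mathbb P_xf^2+\frac{33\iota}{\theta n}.$$
Insert this and (5) into (1), noting that
$$\mathbb P_xR_{x,\ell}-\langle\mathbb P_x\psi(F^u)\rangle=\langle\mathbb P_xV^u_{h+1}\rangle+5\theta\langle\mathbb P_x(F^u)^2\rangle .\qquad∎$$

We now bound how far $V$ can fall below $V^\star$. Set $D_{H+1}=0$ and
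$$D_h(s)=9\lambda\sigma_x^2\xi_x+(1+1/H)\,\mathbb P_xD_{h+1},\qquad x=(s,\pi_h^\star(s),h).$$

**Lemma D.3.** *We have $\|D_h(s)\|_q\le C\lambda H^2$ and $D_h(s)\le d:=650\lambda H^2\iota^2/q^2$. On $\mathcal E$, $V_h^u\ge V_h^\star-D_h$ for all $u$ and $h$.*

*Proof.* Let $p(x)$ be the probability that $\pi^\star$, started at $(s,h)$, visits $x$. Unrolling the recursion gives $D_h(s)\le25\lambda\sum_xp(x)\sigma_x^2\xi_x$. The weights $p(x)\sigma_x^2$ are deterministic and sum to at most $H^2$ by Lemma C.1(f). Lemma D.1 gives the first two claims.

For the last claim, use backward induction on $h$. Let $x=(s,\pi^\star_h(s),h)$ and $\Delta^u=V^u_{h+1}-V^\star_{h+1}$, so $\Delta^u\ge-D_{h+1}$. Since $f=F^u+\Delta^u$, we have $4(F^u)^2-2f^2\ge-4(\Delta^u)^2$. Since $4\theta|\Delta^u|\le1/H$,
$$\Delta^u-4\theta(\Delta^u)^2\ge\Delta^u-|\Delta^u|/H\ge-(1+1/H)D_{h+1}.$$
By (9) and (10), every candidate at $x$ therefore satisfies
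$$\widetilde Q\ge Q^\star(x)-9\lambda\sigma_x^2\xi_x+\big\langle\mathbb P_x\big(\Delta^u-4\theta(\Delta^u)^2\big)\big\rangle\ge V^\star_h(s)-D_h(s).$$
The initial value $H$ satisfies the same bound. Hence so does $V_h^u(s)\ge Q^u(x)$. ∎

Overestimation is controlled by the following lemma, proved in Section D.1.

**Lemma D.4.** *On $\mathcal E$, $\Sigma\le C(\mathcal B+\mathcal L+\Xi)$, where*
$$\Xi=\frac q\lambda\sum_x\xi_x+\eta\bar n\sum_{x=(s,a,h)}\mathbb P_xD_{h+1}.$$

**Completion of the proof.** Let $\Xi'=\sum_uD_1(s_1^u)$. On $\mathcal E$, Lemma D.3, (2), (6) and Lemma D.4 give
$$\mathrm{Regret}(T)\le\Xi'+\sum_uW_1^u(s_1^u)\le C(\mathcal B+\mathcal L+\Xi+\Xi'). \tag{12}$$
All weights in $\Xi$ are deterministic, so
$$\|\Xi\|_q\le\frac{65qHSA}\lambda+\eta\bar n\cdot HSA\cdot C\lambda H^2\le C\mathcal B .$$

For oblivious initial states, the numbers of episodes starting at each state are independent of the stacks. Conditioning on these numbers and applying Minkowski's inequality gives $\|\Xi'\|_q\le CU\lambda H^2=C\mathcal B$. For adaptive initial states,
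$$\|\Xi'\|_q\le U\big\|\max_sD_1(s)\big\|_q\le U\Big(\sum_s\mathbb E D_1(s)^q\Big)^{1/q}\le CS^{1/q}\mathcal B .$$
In both cases $\|\Xi+\Xi'\|_q\le C\kappa\mathcal B$.

The complement of $\mathcal E$ contributes at most $1$ to the expected regret, so (12) gives the bound in expectation. By Markov's inequality, $\Xi+\Xi'\le eC\kappa\mathcal B$ with probability at least $1-e^{-q}$. Intersecting this event with $\mathcal E$ gives the high-probability bound. ∎

### D.1 Bounds on the individual components

*Proof of Lemma D.4.* The first two stages of all triples contribute at most $5MH^2SA$ to $\Sigma$.

Consider a visit in episode $u$ that belongs to stage $i\ge3$ of $x$ and is charged to $\ell$. The value $Q^u(x)$ is at most the positive part of the candidate from stage $i-1$. For each visit $u'$ in that stage, Lemmas C.1(a) and D.3 give $f\ge-d$ and $0\le F^{u'}\le f_++d$. Hence
$$2f^2+6(F^{u'})^2\le14(f_+^2+d^2)\le14Hf_++14d^2 .$$
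With $\langle\cdot\rangle$ taken over stage $i-1$, inequality (11) yields
$$e_h^u(s_h^u)\le\underbrace{\langle\mathbb P_xV^{u'}_{h+1}\rangle-\mathbb P_xV^u_{h+1}}_{\rm I}+\underbrace{14\theta H\,\mathbb P_x(R_{x,\ell}-V^\star_{h+1})_+}_{\rm II}+\underbrace{b_{x,\ell}+\zeta_{x,\ell}}_{\rm III}+\underbrace{14\theta d^2+\frac{68\iota}{\theta n_{i-1}}}_{\rm IV}.$$
All four terms are nonnegative, so taking positive parts does not affect the bound. We sum each term over these visits.

**Term I: stale values.** Fix $x$, and let $v_1\ge\dots\ge v_{N_x}$ be the values of $\mathbb P_xV^u_{h+1}$ at its successive visits. For a visit in stage $i$, term I is at most the total fall of $v$ since the first visit of stage $i-1$. If visit $j$ lies in stage $i$, the decrement $v_j-v_{j+1}$ is therefore counted at most $n_i+n_{i+1}$ times. Lemma C.1(c) gives
$$n_i+n_{i+1}\le(2+2\eta)\big(2M+2\eta\min\{j,\bar n\}\big)\le5M+5\eta\min\{j,\bar n\}.$$
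Summation by parts bounds the contribution of $x$ by
$$5MH+5\eta\sum_{j\le\min\{N_x,\bar n\}}(v_j-v_{N_x}).$$
If visit $j$ occurs in episode $u$, then (2) and Lemma D.3 give
$$v_j-v_{N_x}\le\mathbb P_xW^u_{h+1}+\mathbb P_xD_{h+1}\le W_h^u(s_h^u)+\mathbb P_xD_{h+1}.$$
Sum over $x$, and use (6) and $10\eta H=1/4$:
$$\sum{\rm I}\le\Sigma/4+5MH^2SA+H^2\iota+5\Xi .$$

**Term II: outdated references.** By Lemma C.1(c,d), at most $12M$ visits are charged to epoch 1. At most $6N_\ell\le60w_{\ell-1}$ are charged to an epoch $\ell\ge2$. Also $R_{x,\ell}\le R^u_{h+1}$ at each of the $w_{\ell-1}$ visits of epoch $\ell-1$. Consequently
$$\sum{\rm II}\le14\theta H\sum_h\Big[12MHSA+60\sum_u\mathbb P_{x_h^u}(R^u_{h+1}-V^\star_{h+1})_+\Big].$$
By (7), Lemma C.1(e), (2) and (6), the inner sum is at most $2H\iota+4MHS+16\gamma(\Sigma+H^2\iota)$. Since $14\cdot60\cdot16\,\gamma\theta H^2\le1/4$,
$$\sum{\rm II}\le\Sigma/4+C(MHSA+H^2\iota).$$

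**Term III: bonuses and noise.** At most $12w_\ell$ visits are charged to $\ell$. By (8), (9) and $\lambda\le1/H$,
$$\sum{\rm III}\le144\lambda(2H^2U+2H^3\iota)+\frac{204q}\lambda\sum_x\xi_x\le C(\mathcal B+H^2\iota+\Xi).$$

**Term IV: lower-order terms.** There are $HU$ visits in all, and $n_i\le5n_{i-1}$. The deterministic bound (13) below gives $J\le CH^2SA\iota$. Thus
$$\sum{\rm IV}\le14\theta d^2HU+340\iota J/\theta\le C(H^2SA\iota^4+\gamma H^4SA\iota^2).$$

Adding the bounds gives $\Sigma\le\Sigma/2+C(\mathcal B+\mathcal L+\Xi)$, which proves the lemma. ∎

## E Proof of Theorem 4.2

We count closed stages using Lemma C.1(c). Each triple has at most one first stage. A later stage that begins with count below $\bar n$ multiplies the count by at least $1+\eta$. Its starting count lies between $M$ and $U/(SA)$. Each triple therefore has at most $1+80H\log(1+T/(HSA))$ such stages.

Every other closed stage contains at least $\eta U/(SA)$ of the $HU$ visits, so there are at most $40H^2SA$ of them altogether. Hence
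$$J\le H^2SA\Big(42+80\log\Big(1+\frac T{HSA}\Big)\Big). \tag{13}$$
Every round except possibly the last closes a stage, so $K\le J+1$.

A stage has at most $2Mc(x)$ visits, so it generates at most $2M$ signals. Closing it costs $O(1)$ scalars per agent, as does ending a round. By Lemma C.1(b), at most $HS$ nonempty stages remain open at the end. The total cost is $O(M(J+HS))$.

For each triple, the server needs $O(1)$ numbers. Each $(s,h)$ has at most $2+\log_\gamma U$ versions. By Lemma C.1(b), an agent needs only the version lists and $O(1)$ further numbers per $(s,h)$. ∎

## F Proof of Theorem 4.3

Notation introduced here is local to this appendix. Let the episodes run one at a time, and give the learner all the data. This covers every federated algorithm.

**The tree.** Let $d=\lfloor\log_2S\rfloor-1$ and $H'=\lfloor H/3\rfloor\ge d$. The first $d$ actions spell a binary string, with action 1 meaning 0 and every other action meaning 1. The state records the string.

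At steps $d+1,\dots,d+H'$, action 1 waits. Any other action *pulls the arm* indexed by the string, the action and the step. Arm $i$ leads to an absorbing winning state with probability $\mu_i$, and to an absorbing losing state otherwise. A learner who never pulls an arm loses. The winning state pays 1 at each step after $d+H'$, and all other rewards are zero.

Each step uses at most $2^d+2\le S$ states, and a win pays at least $H/3$. The number of arms $N=2^d(A-1)H'$ lies between $HSA/48$ and $HSA$. We will use
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\epsilon)\big)=-\tfrac12\log(1-4\epsilon^2)\le4\epsilon^2\qquad(0\le\epsilon\le\tfrac14). \tag{14}$$

### F.1 Proof of part (a)

Let $\Delta=\frac18\sqrt{N\log(1/(4\delta))/U}\le1/8$. Under the law $P$, arm 1 has mean $\frac12+\Delta$ and all other arms have mean $\frac12$. Some arm $i\ne1$ is pulled at most $2U/N$ times in expectation. Under $P'$, raise its mean to $\frac12+2\Delta$. The chain rule and (14) give $\mathrm{KL}(P\|P')\le\frac12\log(1/(4\delta))$.

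Let $E$ be the event that the probabilities with which the chosen policies pull arm 1 sum to at most $U/2$. The Bretagnolle–Huber inequality gives
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}\ge\sqrt\delta>2\delta .$$
The regret is at least $H\Delta U/6$ on $E$ under $P$, and on $E^c$ under $P'$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, the claim follows. ∎

### F.2 Proof of part (b)

Set
$$L=\Big\lfloor\frac{c_0\log S}{\log\log S}\Big\rfloor,\qquad k=1+\lceil\log_{16}L\rceil,\qquad B=64^L .$$
For a small universal $c_0$ and $S\ge S_0$, we have $1\le L\le\log S$ and $B^{2k+2}\le S$. The first $\log_2B\le d$ bits divide the arms into $B$ *groups* of $m=N/B$ arms. Put
$$\tau=\Big\lfloor\frac U{LB}\Big\rfloor\ge4m,\qquad \Delta=\frac12\sqrt{\frac m\tau}\le\frac14,\qquad \rho=2^{-10}.$$

**The random MDP.** Independently, each group is *good* with probability $\rho$ and *plain* otherwise. A good group has one uniformly chosen *special* arm of mean $\frac12+\Delta$. All other arms have mean $\frac12$.

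For each phase $j\in[L]$, fix a partition of the groups into *blocks* of $64^j$ groups. For each phase and each of its blocks, create these initial states:

- for each set $I$ of at most $k$ groups, a state whose *available* groups are the groups of the block that are plain or belong to $I$;
- one state with no available group.

There are at most $B((B+1)^k+1)\le B^{2k+1}$ initial states. Label them by a uniformly random permutation. The MDP remembers the label while the first $\log_2B$ bits are chosen. It then moves to the losing state if the chosen group is unavailable, and forgets the label otherwise. These steps use at most $B^{2k+2}/2+2\le S$ states each.

**The adversary.** In phase $j$, each block is presented in turn for $64^j\tau$ episodes. The phases use $LB\tau\ge U/2$ episodes in all, and any remaining episodes are arbitrary.

For every arm $i$, let $n_{i,j}$ be its number of pulls in phase $j$. Let $\Lambda_{i,j}$ be the product, over these pulls, of $1+2\Delta$ for a win and $1-2\Delta$ for a loss. Define
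$$W_{i,0}=1,\qquad W_{i,j}=\min\{W_{i,j-1}\Lambda_{i,j},\,64^{-j}\}.$$
Every good group is initially *alive*. After phase $j$, an alive group with special arm $i$ stays alive with probability $W_{i,j}/(W_{i,j-1}\Lambda_{i,j})$, using a fresh coin. Otherwise it dies permanently.

If the presented block has at most $k$ alive groups, the adversary uses the initial state whose set $I$ consists of those groups. Exactly the dead groups of the block are then unavailable within it. Otherwise the adversary uses the state with no available group.

We tell the learner the available set, which can only help it. Each presentation uses a new initial state. Its label is uniform among the unused labels and carries no further information.

**Step 1: few groups are alive.** Condition on the MDP. Take a set $G$ of good groups with special arms $i(g)$. The process
$$\prod_{g\in G}\frac{\mathbb I[g\text{ is alive after phase }j]}{W_{i(g),j}},\qquad j=0,\dots,L,$$
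is a martingale with mean 1. Indeed, averaging over the survival coins multiplies its previous value by $\prod_g\Lambda_{i(g),j}^{-1}$. Each pull of a special arm contributes a factor of conditional mean 1 to this product.

Since $W_{i,j-1}\le64^{-(j-1)}$, all of $G$ is alive during phase $j$ with probability at most $64^{-(j-1)|G|}$. Let $X_{g,j}$ count the alive groups other than $g$ in the block of $g$ during phase $j$. Averaging over the MDP and taking a union bound over sets of $r$ groups gives
$$\Pr(X_{g,j}\ge r)\le\big(64^j\rho\,64^{-(j-1)}\big)^r=16^{-r}. \tag{15}$$

**Step 2: a typical event for plain groups.** For an arm $i$ in group $g$, let $F_{i,j}$ be the event that:

1. $X_{g,l}<k$ for all $l\le j$, and $X_{g,j}=0$;
2. $n_{i,j}\le64^j\tau/2$;
3. $W_{i,j}=64^{-j}$.

We claim that
$$\frac1{NL}\sum_{i,j}\Pr(F_{i,j},\ g\text{ plain})\ge\frac14. \tag{16}$$
The group $g$ is good with probability $\rho\le1/16$. By (15), condition 1 fails with probability at most $L16^{-k}+1/16\le1/8$. Condition 2 fails for at most one arm per block, hence for at most a $1/64$ fraction of the pairs $(i,j)$.

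For condition 3, put $Y_j=\log(64^{-j}/W_{i,j})\ge0$. Then $Y_0=0$ and $Y_j=(Y_{j-1}-\log\Lambda_{i,j}-\log64)_+$, so
$$Y_j-Y_{j-1}\le(-\log\Lambda_{i,j})_+-\mathbb I[Y_j>0]\log64 .$$
Summing over $j$ gives
$$\log64\sum_j\mathbb I[Y_j>0]\le\sum_j(-\log\Lambda_{i,j})_+ .$$
Given that $g$ is plain, $\Lambda_{i,j}$ has mean 1, so $(\log\Lambda_{i,j})_+$ has mean at most 1. Together with (14), this gives
$$\mathbb E\big[(-\log\Lambda_{i,j})_+\,\mathbb I[g\text{ plain}]\big]\le1+4\Delta^2\,\mathbb En_{i,j}.$$
The right side sums over $(i,j)$ to at most $NL+4\Delta^2LB\tau=2NL$. So the average probability that $g$ is plain and condition 3 fails is at most $2/\log64\le1/2$. The four failure terms total at most $3/4$, which proves (16).

**Step 3: change of measure.** Fix $i\in g$ and $j$. A *record* consists of the learner's history through phase $j$, together with the types, special arms and survival decisions before phase $j$ of all groups other than $g$. The event $F_{i,j}$ depends only on the record.

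Compare the hypothesis that $g$ is plain with the hypothesis $E_{i,j}$ that $i$ is special and $g$ is alive during phase $j$. For a record in $F_{i,j}$, condition 1 ensures that both hypotheses prescribe the same available sets throughout.

The joint probabilities of the record and the hypothesis then differ in only three places: the prior of $g$, the outcomes of arm $i$, and the survival coins of $g$. The probability under $E_{i,j}$ equals the probability under "plain" multiplied by
$$\frac{\rho}{m(1-\rho)}\prod_{l\le j}\Lambda_{i,l}\prod_{l<j}\frac{W_{i,l}}{W_{i,l-1}\Lambda_{i,l}}=\frac{\rho\,W_{i,j-1}\Lambda_{i,j}}{m(1-\rho)}\ge\frac\rho mW_{i,j}.$$
By condition 3,
$$\Pr(F_{i,j}\cap E_{i,j})\ge\frac{\rho\,64^{-j}}m\Pr(F_{i,j},\ g\text{ plain}). \tag{17}$$

**Step 4: the regret.** On $F_{i,j}\cap E_{i,j}$, arm $i$ is the only available special arm while its block is presented in phase $j$. The learner fails to pull it in at least $64^j\tau/2$ episodes, each with a gap in expected payoff of at least $H\Delta/3$. These events are disjoint for different arms of one block.

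Expected regret is the expected sum of the gaps of the learner's choices, and all gaps are nonnegative. Therefore (16) and (17) give
$$\mathbb E\,\mathrm{Regret}(T)\ge\sum_{i,j}\frac{H\Delta\,64^j\tau}{6}\Pr(F_{i,j}\cap E_{i,j})\ge\frac{\rho H\Delta\,LB\tau}{24}\ge\frac{\rho}{96}H\sqrt{NLU}.$$
The last step uses $LB\tau\ge U/2$ and $\Delta\ge\frac12\sqrt{NL/U}$.

This is an average over MDPs, so some fixed MDP satisfies the same bound. Substituting $N\ge HSA/48$ and $U=MT/H$ completes the proof. ∎
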